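# On the Query Complexity of Sampling: The Interplay between Tail Growth and Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many evaluations of $f$ and $\nabla f$ are needed to sample from $\nu_*\propto e^{-f}$ on $\mathbb R^d$ when $f$ is a uniformly small perturbation of a convex potential with tails $\|x\|^\alpha$, $\alpha\in(1,2]$. No order of smoothness is assumed. If the gradient of the perturbation is bounded by $B\le d^{1-1/\alpha}$, the optimal number of queries is

$$\widetilde\Theta\big(d^{1/2}+B\,d^{1/\alpha-1/4}\big).$$

The lower bound holds for all randomized algorithms and for every positive amplitude of the perturbation. The upper bound needs no warm start, and holds once the amplitude is below a fixed inverse power of $d$.

Hence perturbations that leave functional inequalities intact can make sampling polynomially harder. Under tail conditions alone, the exponent of $d$ is at most $1/2$ at zero amplitude and exactly $3/4$ at small positive amplitude. For perturbations with bounded gradient, there is a phase transition at $\alpha=4/3$.

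## 1 Introduction

A common route to non-convex sampling starts from a convex potential $\tilde f$ and adds a bounded function. By the Holley–Stroock lemma [HS87], this changes log-Sobolev-type constants by a bounded factor. Erdogdu and Hosseinzadeh [EH21] used this principle for potentials whose tails grow like $\|x\|^\alpha$. For $\alpha\in(1,2]$ and a $\beta$-Hölder gradient, they showed that Langevin Monte Carlo (LMC) reaches accuracy $\epsilon$ in KL-divergence after $\widetilde O(d^{\frac2\alpha(1+\frac1\beta)-1}\epsilon^{-1/\beta})$ steps.

Their rate survives the addition of a bounded function with a bounded Hölder gradient. They concluded that tail growth, rather than convexity, drives the cost. Among the questions they left open are lower bounds for this framework and potentials with no order of smoothness.

Since then, ballistic dynamics have been shown to converge quadratically faster than the Langevin diffusion on convex potentials [Lu26, MW26, MSWW26]. These proofs use curvature directly, so the Holley–Stroock lemma does not extend them. This raises a question about the framework of [EH21]: *is a small perturbation also free for the best possible algorithm?*

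Without smoothness it is not, and we compute its price. Our contributions are the following.

- For perturbations of any amplitude $\xi>0$ and gradient at most $B$, every algorithm needs $\widetilde\Omega(d^{1/2}+Bd^{1/\alpha-1/4})$ queries. The hard potentials are continuously differentiable, and the oracle returns their true values and gradients.
- We give a sampler that matches this bound when $\xi$ is inverse polynomial in $d$.
- Methods that use only gradients, such as LMC, need $\widetilde\Omega(B^2d^{2/\alpha-1})$ queries. Function values therefore give a polynomial speedup.

The rate has a simple interpretation. The target has length scale $\sigma=d^{1/\alpha-1/2}$ in each direction. A particle bouncing on the graph of $f$ mixes after about $m=\sqrt d$ bounces, and each bounce tolerates Gaussian noise of variance $1/m$ per coordinate in the unit normal. Producing such a noisy normal from corrupted gradients costs about $1+B\sigma/\sqrt m$ queries. The total is $m+B\sigma\sqrt m$, and the lower bound shows that the two costs must multiply.

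Section 2 discusses earlier work. Sections 3 and 4 state the results, Sections 5–8 prove them, and Section 9 describes what remains open.

### 1.1 Notation

We write $\mathrm H(p|q)$ for KL-divergence, $h$ for differential entropy, $\mathcal W_2$ for the Wasserstein distance, and $\gamma$ for a standard Gaussian law. Random variables stand for their laws in these expressions. The closed centered ball of radius $R$ is $\mathbb B_R$. Constants $c,C$ may depend on the parameters $\alpha,\mu,M$ below.

We use two standard facts. The first is the variational inequality

$$\mathbb E_p\psi\le \mathrm H(p|q)+\log\mathbb E_qe^\psi. \tag{1.1}$$

In $\mathbb R^n$ it gives $\|\mathbb EV\|^2\le2\mathrm H(V|\gamma)$ and $\mathbb E\|V\|^2\le4\mathrm H(V|\gamma)+2n$. The second is that a $\kappa$-strongly log-concave law $q$ on a convex set has covariance at most $I/\kappa$ [BL76] and satisfies $\mathcal W_2^2(p,q)\le\frac2\kappa\mathrm H(p|q)$ [OV00].

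## 2 Related Work

The rates of [EH21] were improved in [CEL+21], again under a Hölder condition. For a $G$-Lipschitz potential at length scale $\sigma$, proximal samplers use about $G^2\sigma^2$ queries [GLL22, FYC23], which is $d$ in our scaling. For smooth potentials, accelerated samplers appear in [CCLZ26, YGC26], and subpolynomial dimension dependence in [Ope26, GYH+26].

The closest lower bound is due to Zhou and Suzuki [ZS26], who rule out acceleration for smooth targets under a log-Sobolev inequality. Their instances hide wells whose depth grows with the condition number. Ours are arbitrarily close to convex. Bounds for oracles with explicit random noise appear in [CBL22, CCDR26]. In optimization, the sensitivity of acceleration to inexact oracles was studied in [DGN14].

Our proofs borrow several ideas.

- Controlling entropy through the second time derivative of $\mathcal W_2^2$ comes from [Lu26, MW26, MSWW26]; see [LL26] for the bouncy particle sampler. The triangular averaging in time is from [MSWW26].
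- Lifting to the epigraph is used in [KV25], and redrawing the normal velocity in [MDS20].
- Lemma 11 is a known bound for entropic transport [CRL+20]. We prove it by the integral maximum principle [Gri94].
- Lemma 7 adapts the conditional independence argument of distributed mean estimation [GMN14].

### 2.1 Comparison

The table gives the dimension dependence at constant accuracy, up to logarithms. The unperturbed case $B=0$ serves only as a benchmark. Our subject is the term that involves $B$.

| Work | Bound | Smoothness | Amplitude |
|---|---|---|---|
| [EH21], LMC | $\le d^{\frac2\alpha(1+\frac1\beta)-1}$ | $\beta$-Hölder | $O(1)$ |
| [CEL+21], LMC | $\le d^{\frac2\alpha(1+\frac1\beta)-\frac1\beta}$ | $\beta$-Hölder | $O(1)$ |
| This work, all algorithms | $\ge d^{1/2}+Bd^{1/\alpha-1/4}$ | none | any $\xi>0$ |
| This work, new sampler | $\le d^{1/2}+Bd^{1/\alpha-1/4}$ | none | $d^{-O(1)}$ |
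| This work, gradients only | $\ge B^2d^{2/\alpha-1}$ | none | any $\xi>0$ |

## 3 Main Results

Fix $\alpha\in(1,2]$ and $\mu,M>0$. We consider potentials $f\in C^1(\mathbb R^d)$ for which some $\tilde f\in C^2(\mathbb R^d)$ satisfies the following.

**Assumption 1 (Degenerate convexity).** $\nabla^2\tilde f(x)\succeq\mu\,(1+\|x\|^2/4)^{-(2-\alpha)/2}I$ for all $x$.

**Assumption 2 (Gradient growth).** $\|\nabla\tilde f(x)\|\le M(1+\|x\|^{\alpha-1})$ for all $x$.

**Assumption 3 (Perturbation).** $\|f-\tilde f\|_\infty\le\xi$ and $\|\nabla f-\nabla\tilde f\|_\infty\le B$.

The exponents are those that [EH21] associates with the tail $\|x\|^\alpha$. We take $B\le d^{1-1/\alpha}$, which is the size of $\nabla \tilde f$ at radius $d^{1/\alpha}$.

A query at $x$ returns $f(x)$ and $\nabla f(x)$. The potential is not normalized, and $\tilde f$ is not accessible. Let $Q(d,\xi,B)$ be the least $n$ such that some randomized algorithm, with at most $n$ queries, outputs a law within total variation $1/10$ of $\nu_*$ for every such $f$.

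**Theorem 1 (Lower bound).** *Let $\mu\le(\alpha-1)/16$ and $M\ge17$. For all large $d$, every $\xi>0$ and every $0<B\le d^{1-1/\alpha}$,*

$$Q(d,\xi,B)\ge c\,\frac{d^{1/2}+B\,d^{1/\alpha-1/4}}{\log^3d}.$$

Neither $c$ nor the threshold on $d$ depends on $\xi$. The perturbation may therefore have an arbitrarily small effect on the target.

**Theorem 2 (Upper bound).** *There is an absolute constant $p_0$ with the following property. Let $d$ be large, $\epsilon\in(0,1/10]$, $0\le\xi\le(\epsilon/d)^{p_0}$ and $0\le B\le d^{1-1/\alpha}$. Under Assumptions 1–3, one can sample within total variation $\epsilon$ of $\nu_*$ using at most*

$$C\epsilon^{-3}\big(d^{1/2}+B\,d^{1/\alpha-1/4}\big)\log^C(d/\epsilon)$$

*queries.*

The two theorems together give the main result.

**Corollary 3.** *In the setting of Theorem 1, for $0<\xi\le(10d)^{-p_0}$,*

$$Q(d,\xi,B)=\widetilde\Theta\big(d^{1/2}+B\,d^{1/\alpha-1/4}\big).$$

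## 4 Further Implications

### 4.1 Perturbations with bounded gradient

The perturbations in the examples of [EH21] have bounded gradient. For $B=1$, Corollary 3 gives the exponent

$$\max\{1/2,\ 1/\alpha-1/4\}.$$

Small perturbations with bounded gradient are thus free for $\alpha\ge4/3$, and have a polynomial cost for heavier tails.

### 4.2 Tail conditions alone

Let $\mathcal E(\xi)$ consist of the $C^1$ potentials that are within $\xi$, uniformly, of a function satisfying Assumption 1 with $\mu=(\alpha-1)/16$, and that obey

$$\langle\nabla f(x),x\rangle\ge\tfrac1{16}\|x\|^\alpha-1,\qquad\|\nabla f(x)\|\le18(1+\|x\|^{\alpha-1}).$$

These are the first two assumptions of [EH21], with their smoothness assumption dropped.

**Corollary 4.** *For every $\alpha\in(1,2]$, the query complexity of $\mathcal E(0)$ is $\widetilde O(d^{1/2})$. That of $\mathcal E(\xi)$ is $\widetilde\Omega(d^{3/4})$ for all $\xi>0$, and $\widetilde\Theta(d^{3/4})$ for $0<\xi\le(10d)^{-p_0}$.*

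### 4.3 Gradient-only methods

**Proposition 5.** *In the setting of Theorem 1, an algorithm that ignores function values needs at least $cB^2d^{2/\alpha-1}/\log d$ queries.*

At $B=d^{1-1/\alpha}$, this is $\widetilde\Omega(d)$, whereas $\widetilde O(d^{3/4})$ queries suffice with values. The bound applies to any unadjusted discretization that evaluates only $\nabla f$, including underdamped and higher-order schemes.

## 5 Proof of the Lower Bound

We hide $m$ vectors in the faces of a convex function, so that every typical sample is correlated with their sum. A rapidly oscillating perturbation then reduces each oracle call to $O(1)$ linear measurements of one vector.

By monotonicity, we may assume $\xi\le1/d$ and $B\le d^{1-1/\alpha}/128$. Set

$$R=d^{1/\alpha},\qquad\sigma=R/\sqrt d,\qquad L=R^{\alpha-1}=\sqrt d/\sigma,$$

$$m=\lfloor c_1\sqrt d\rfloor,\qquad K=C_1m,\qquad r=\max\Big\{\lceil\log d\rceil,\ \Big\lfloor\frac{B\sigma}{\sqrt{m\log d}}\Big\rfloor\Big\}.$$

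Here $C_1$ is a large absolute constant and $c_1=1/(32C_1)$. For large $d$ we have $r\le\sqrt m$.

### 5.1 A hidden sum

Let $a=(a_1,\dots,a_m)$ consist of independent standard Gaussian vectors in $\mathbb R^r$, and let $S=m^{-1/2}\sum_ia_i$. For $w\in\mathbb R^m$ and $y\in\mathbb R^r$, define

$$g_a(w,y)=K\max_{0\le i\le m}\ell_i(w,y),\qquad\ell_0=0,\quad\ell_i=26-w_i-\frac{\langle a_i,y\rangle}{\sqrt m}.$$

Let $\mathcal A$ be the event that the matrix with rows $a_i$ has norm at most $2\sqrt m$, that $\max_i\|a_i\|\le3\sqrt r$, and that $r/2\le\|S\|^2\le2r$. Gaussian concentration gives $\mathbb P(\mathcal A)=1-o(1)$. On $\mathcal A$, the function $g_a$ is $2K$-Lipschitz.

**Lemma 6.** *There is an absolute constant $C_2$ such that, for $a\in\mathcal A$, the law proportional to $e^{-g_a}\gamma$ gives probability $1-o(1)$ to*

$$\mathcal T_a=\{\|y\|\le C_2\sqrt r,\ \langle S,y\rangle\ge r\}.$$

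*Moreover, $\mathbb E_\gamma e^{-g_a}\ge e^{-Cm}$.*

**Proof.** Write $e^{-g_a}=\int_0^\infty Ke^{-Kt}\mathbf 1\{\ell_i\le t\ \forall i\}\,dt$ and integrate out $w$. Let $\Phi$ be the normal distribution function. The law of $y$ is then a mixture of the laws

$$\nu_t(dy)=Z_t^{-1}\prod_{i=1}^m\Phi\big(t-26+\langle a_i,y\rangle/\sqrt m\big)\gamma(dy),$$

with weights proportional to $Ke^{-Kt}Z_t$.

Let $\kappa=(\log\Phi)'(t-26)$. Since $-1\le(\log\Phi)''\le0$, the product divided by $\Phi(t-26)^m$ lies between $e^{\kappa\langle S,y\rangle-2\|y\|^2}$ and $e^{\kappa\langle S,y\rangle}$. Therefore

$$Z_t\ge\Phi(t-26)^m\,5^{-r/2}e^{\kappa^2\|S\|^2/10},\qquad\frac{d\nu_t}{d\gamma}\le5^{r/2}e^{\kappa\langle S,y\rangle-\kappa^2\|S\|^2/10}.$$

In particular $e^{-Cm}\le Z_t\le1$, with $C$ independent of $C_1$. This proves the last claim. It also shows that $t>1$ has weight at most $e^{-K+Cm}=o(1)$ when $C_1$ is large.

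For $t\le1$, the Mills ratio bounds give $25\le\kappa\le27$. Hence

$$\nu_t(\langle S,y\rangle<r)\le5^{r/2}e^{(\kappa-\kappa^2/20)r}\le e^{-5r}.$$

Also $\nu_t\le e^{Cr}\mathcal N(\kappa S,I)$, so $\nu_t(\|y\|>C_2\sqrt r)\le e^{-r}$ for large $C_2$. ∎

Put $a_0=0$. A *row query* specifies $y\in\mathbb R^r$ and offsets $b_0,\dots,b_m\in[-\infty,\infty)$. It returns the largest index $i$ maximizing $b_i+\langle a_i,y\rangle$, together with the exact number $\langle a_i,y\rangle$. One row query evaluates $g_a$, or any linear functional of a chosen row.

**Lemma 7.** *If an algorithm makes $n$ row queries and outputs $Y$ with $\|Y\|\le\varrho$, then*

$$\mathbb E\langle S,Y\rangle^2\le\varrho^2\Big(1+\frac{6n\log(2m+2)}m\Big).$$

**Proof.** We may assume the algorithm is deterministic. Let $\mathbb P$ be the joint law of $a$ and the transcript $\mathcal I$. Let $\mathbb Q$ be the law obtained when each returned index is instead uniform on $\{0,\dots,m\}$, while the number $\langle a_i,y\rangle$ remains truthful. Then $d\mathbb P/d\mathbb Q$ equals $(m+1)^n$ times the indicator that all indices are correct.

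Under $\mathbb Q$, each query reveals at most one new standard Gaussian coordinate of $a\in\mathbb R^{mr}$, along an adaptively chosen orthonormal direction. Let $\bar a$ be the projection of $a$ on the revealed directions. Then $\mathbb E_{\mathbb Q}e^{\|\bar a\|^2/4}\le2^{n/2}$. Given $\mathcal I$, the rows are independent standard Gaussians on affine subspaces.

Given $\mathcal I$, correctness of the indices imposes linear inequalities on each row separately. So under $\mathbb P$ the rows are also conditionally independent, each with covariance at most $I$.

Let $\hat a=\mathbb E_{\mathbb P}[a|\mathcal I]$. Conditioning on $\mathcal I$ under $\mathbb Q$ gives

$$\mathbb E_{\mathbb Q}e^{\langle\hat a,a\rangle/3-\|\hat a\|^2/6}\le\mathbb E_{\mathbb Q}e^{\langle\hat a,\bar a\rangle/3-\|\hat a\|^2/9}\le\mathbb E_{\mathbb Q}e^{\|\bar a\|^2/4}\le2^{n/2}.$$

We change measure to $\mathbb P$ and apply Jensen's inequality. Since $\mathbb E\langle\hat a,a\rangle=\mathbb E\|\hat a\|^2$, this gives $\mathbb E\|\hat a\|^2\le6n\log(2m+2)$.

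For $i\ne j$, conditional independence gives $\mathbb E\langle\hat a_i,\hat a_j\rangle=\mathbb E\langle a_i,a_j\rangle=0$. Thus $\mathbb E\|\mathbb E[S|\mathcal I]\|^2=\mathbb E\|\hat a\|^2/m$. Since $\operatorname{Cov}(S|\mathcal I)\preceq I$, the claim follows. ∎

### 5.2 Prescribing the tails

Let $f_0(t)=(1+t^2)^{\alpha/2}/8$. The function $f_0(\|x\|)$ satisfies Assumption 1 with $\mu=(\alpha-1)/16$. Also $f_0'\le t^{\alpha-1}/4$ and $f_0''\le t^{\alpha-2}/4$.

It follows that $t^2/(2\sigma^2)-f_0(t)$ is convex on $[R/2,2R]$, with slope in $[L/4,2L]$. Subtract its value at $R/2$, and extend the result to a convex $C^2$ function $\chi$ on $[0,\infty)$ with $L/8\le\chi'\le3L$.

Let $(w,y)$ denote the first $m+r$ coordinates of $x/\sigma$. For $a\in\mathcal A$, set

$$f_a(x)=f_0(\|x\|)+\big(\chi(\|x\|)+g_a(w,y)\big)_+.$$

As a function of $x$, $g_a$ is $L/16$-Lipschitz. On $\mathbb B_{R/4}$ the bracket is therefore at most $-d/32+d/64+26K<0$. Consequently $\|\nabla f_a(x)\|\le17\|x\|^{\alpha-1}$ almost everywhere.

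Next, let $f_*=f_0+\chi_+$. The radial density $t^{d-1}e^{-f_*(t)}$ is log-concave. On $[R/2,2R]$ it is proportional to the radial density of $\mathcal N(0,\sigma^2I)$, so at both endpoints it is at most $e^{-cd}$ times its maximum. Its relative mass outside this interval is thus at most $e^{-cd}$.

We have $f_a\ge f_*$ everywhere and $f_a=f_*+g_a$ on the corresponding annulus. Since $\mathbb E_\gamma e^{-g_a}\ge e^{-Cm}$ and $m=o(d)$, Lemma 6 shows that

$$\text{the law proportional to }e^{-f_a}\text{ gives }\mathcal T_a\text{ probability }1-o(1). \tag{5.1}$$

To obtain $C^2$ potentials, we make two replacements indexed by $k$.

- Replace $\max_i\ell_i$ by $k^{-2}\log\sum_i\exp(k^2\ell_i+ki)$.
- Replace $(\cdot)_+$ by a smooth convex function that vanishes on $(-\infty,k^{-1/2}]$ and has slope $1$ on $[2k^{-1/2},\infty)$.

The resulting $\tilde f_{a,k}$ satisfies Assumptions 1 and 2 for large $k$, and converges uniformly to $f_a$. Its gradient converges at every point to

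$$D_a(x)=\nabla f_0+\mathbf 1\{\chi+g_a>0\}\big(\nabla\chi+K\nabla_x\ell_{i(x)}\big),$$

where $i(x)$ is the largest maximizing index.

### 5.3 Small perturbations act as fresh noise

Let $v$ be the vector $B\zeta/(4\sqrt r)$ placed in the $y$-coordinates, where $\zeta\sim\mathcal N(0,I_r)$ is conditioned on $\|\zeta\|\le3\sqrt r$. Define a randomized oracle $\mathcal O_a$ that answers $x$ by

$$\big(f_a(x),\ D_a(x)+\mathbf 1\{\|x\|>R/8\}\,v\big),$$

with a fresh copy of $v$ at each call. We show that true values and gradients can imitate $\mathcal O_a$.

Tile $\mathbb R^d$ by a uniformly shifted grid of cubes $J$ of side $1/k$. Let $\beta_J$ be translates of a smooth $[0,1]$-valued function, supported inside $J$ and equal to $1$ on all but a fraction $1/k$ of it. Let $\Lambda_k$ be smooth and $1$-periodic, with $|\Lambda_k|,|\Lambda_k'|\le1$ and $|\Lambda_k'|=1$ on all but a fraction $1/k$ of a period. Define

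$$N_k(x)=\sum_{J\cap\mathbb B_{R/8}=\emptyset}\delta_k\,\beta_J(x)\,\Lambda_k\big(\langle v_J,x\rangle/\delta_k+U_J\big).$$

Here the $v_J$ are copies of $v$, the $U_J$ are uniform on $[0,1]$, and all are independent. Choose $\delta_k\to0$ so fast that $\delta_k\|\nabla\beta_J\|_\infty\to0$. Then $\|N_k\|_\infty\to0$ and $\limsup_k\|\nabla N_k\|_\infty\le3B/4$.

Distinct points eventually lie in distinct cubes, and $v$ is symmetric. So at any *fixed* distinct points, the values and gradients of $\tilde f_{a,k}+N_k$ converge jointly in law to the answers of $\mathcal O_a$. The next lemma extends this to adaptive queries.

**Lemma 8.** *Let $\mathcal O$ be an oracle that uses fresh randomness at each call. Let $f_k$ be random $C^1$ functions whose values and gradients at any $n$ fixed distinct points converge in law to its answers. Let*

$$P(x)=e^{-\|x\|^2}\sum_{|\iota|\le2n}\zeta_\iota x^\iota,$$

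*where $\iota$ ranges over multi-indices and the $\zeta_\iota$ are independent standard Gaussians. Fix $\epsilon_0>0$ and an algorithm making $n$ distinct queries. Its transcript on $f_k+\epsilon_0P$ converges in total variation to its transcript on $\mathcal O+\epsilon_0(P,\nabla P)$.*

**Proof.** By dominated convergence, we may fix the random seed of the algorithm.

At distinct points $x_1,\dots,x_n$, the values and gradients of $\epsilon_0P$ form a nondegenerate Gaussian vector. Indeed, affine multiples of the polynomials $\prod_{j\ne i}\|x-x_j\|^2$ interpolate arbitrary data. Let $\varphi_{\mathbf x}$ be the density of this vector.

A transcript $o$ determines the query points $\mathbf x(o)$. Conditioning on $f_k$ and then on successive answers, we see that the transcript has density

$$o\mapsto\mathbb E\,\varphi_{\mathbf x(o)}\big(o-(f_k,\nabla f_k)(\mathbf x(o))\big).$$

For each fixed $o$, the function $\varphi_{\mathbf x(o)}$ is bounded and continuous. These densities therefore converge pointwise to the corresponding density for $\mathcal O$. Scheffé's lemma completes the proof. ∎

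### 5.4 Proof of Theorem 1

Consider a correct algorithm with $n\le d$ queries, which we may take to be distinct. Choose $\epsilon_0$ so that $\epsilon_0\|P\|_\infty\le\xi/2$ and $\epsilon_0\|\nabla P\|_\infty\le B/8$ with probability $1-o(1)$.

On this event and $\mathcal A$, the potential $\tilde f_{a,k}+N_k+\epsilon_0P$ satisfies Assumptions 1–3 for large $k$. It is also uniformly within $2/d$ of $f_a$. By (5.1), the output lies in $\mathcal T_a$ with probability at least $0.9-o(1)$.

An algorithm can generate $P$ itself. So by Lemma 8, some algorithm achieves the same success probability with $n$ calls to $\mathcal O_a$.

We simulate each call with row queries. One row query gives $f_a(x)$ and $i=i(x)$. The only unknown part of $D_a(x)$ is then $-Ka_i/(\sigma\sqrt m)$. There are two cases.

- If $r=\lceil\log d\rceil$, we learn $a_i$ with $r$ further row queries.
- Otherwise, we drop the conditioning on $\zeta$, at a cost of $d^{-2}$ in total variation. It then suffices to sample $\mathcal N(\vartheta,I_r)$, where

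$$\vartheta=-\frac{4\sqrt r}B\frac{Ka_i}{\sigma\sqrt m},\qquad\|\vartheta\|\le\frac{12C_1r\sqrt m}{B\sigma}\le\frac{12C_1}{\sqrt{\log d}}.$$

  Lemma 13 does this with error $d^{-2}$ and $O(1)$ row queries in expectation.

By Markov's inequality, we obtain an algorithm that reaches $\mathcal T_a$ with probability at least $1/2$ using $n'$ row queries. Here $n'=O(nr)$ in the first case and $n'=O(n)$ in the second.

Replace its output $y$ by $0$ if $\|y\|>C_2\sqrt r$. Lemma 7 gives

$$\frac{r^2}2\le C_2^2\,r\Big(1+\frac{6n'\log(2m+2)}m\Big),$$

so $n'\ge c\,mr/\log d$. In both cases $n\ge c\,mr/\log^2d$. Finally, $mr\ge c(m+B\sigma\sqrt m)/\sqrt{\log d}$, and $\sigma\sqrt m$ is of order $d^{1/\alpha-1/4}$. ∎

## 6 A Ballistic Sampler that Tolerates Noise

This section analyzes an ideal chain, which Section 7 implements. Constants here are absolute.

Let $F$ be convex and $G$-Lipschitz, with $\pi\propto e^{-F}$ a probability measure. Fix $T\ge1/G$, $\lambda\ge4$, $\Delta\ge d+1$, $c_0\ge1$ and an integer $N$. Put

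$$\eta=\frac TN,\qquad\Gamma=2c_0\lambda G,\qquad\theta=\eta\Gamma,\qquad\tau^2=\frac1{100\,\Gamma T},\qquad\delta=\eta^2G^2.$$

We require

$$\theta(\Gamma T+\sqrt\Delta)+\Gamma Te^{-c_0^2/2}\le1/\lambda. \tag{6.1}$$

The chain uses a function $\hat F$ with $|\hat F-F|\le\delta/2$. At each $x$ it can also draw a random vector $g$ satisfying

$$\|g\|\le G,\qquad F(x')\ge F(x)+\langle g,x'-x\rangle-\delta\quad\text{for all }x'. \tag{6.2}$$

The state is a position $Z=(X,s)\in\mathbb R^{d+1}$ and a velocity $V$. Let $e$ be the last basis vector. One *round* from $X_0\sim\rho$ proceeds as follows.

1. Set $Gs_0=\hat F(X_0)+\delta/2+E$, with $E$ standard exponential. Draw $V_0\sim\gamma$.
2. For $k=1,\dots,N$, set $Z_k=Z_{k-1}+\eta V_{k-1}$ and $V_k'=V_{k-1}-\eta Ge$. Draw $g$ at $X_k$ and let $\mathsf n=(g,-G)$. Call the step *active* if $\hat F(X_k)-Gs_k>3\delta/2$. An active step bounces with probability $\min\{\theta,\eta\lambda\langle\mathsf n,V_k'\rangle_+\}$. Without a bounce, $V_k=V_k'$. With a bounce,

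$$V_k=-\mathsf R\,\frac{\mathsf n}{\|\mathsf n\|}+P_\perp\big(\sqrt{1-\tau^2}\,V_k'+\tau\zeta\big). \tag{6.3}$$

   Here $P_\perp$ projects on $\mathsf n^\perp$, $\zeta\sim\gamma$, and $\mathsf R$ has the Rayleigh density $te^{-t^2/2}$ on $t>0$.
3. Draw $k\in\{1,\dots,N-1\}$ with probability proportional to $N-k$. Output $X_{k-1}$, $X_k$ or $X_{k+1}$ with probabilities $1/6$, $2/3$ and $1/6$.

The *impulse* of a bounce is $p+\mathsf R$, where $p=\langle\mathsf n,V_k'\rangle/\|\mathsf n\|>0$. The tangential noise $\tau\zeta$ is what will allow us to bounce without knowing $\mathsf n$.

**Proposition 9.** *Let $\rho$ and $\varpi$ be compactly supported, with $\mathrm H(\rho|\pi)\le\Delta$ and $\mathrm H(\varpi|\pi)\le1/\lambda$. The output law $\rho^+$ satisfies*

$$\mathrm H(\rho^+|\pi)\le0.68\,\mathrm H(\rho|\pi)+\frac{5\,\mathcal W_2^2(\rho,\varpi)}{T^2}+\frac C\lambda.$$

*The expected sum of the impulses is at most $C(GT+\sqrt\Delta)$.*

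### 6.1 Single bounce bound

**Lemma 10.** *Let $\|a\|\le\theta/c_0$ and $\mathrm H(V|\gamma)<\infty$. Obtain $V^+$ from $V$ by bouncing, with normal $a$, with probability $\min\{\theta,\langle a,V\rangle_+\}$. Then*

$$\mathrm H(V^+|\gamma)\le\mathrm H(V|\gamma)-\mathbb E\langle a,V\rangle+C\theta^2+C\theta e^{-c_0^2/2}.$$

**Proof.** Assume $a\neq0$. Write velocities as $(p,y)$, with $p$ the component along $a$. Let $q$ be the density of $V$ with respect to $\gamma$. Integrals are Gaussian unless indicated otherwise. Define

$$j(p)=\min\{\theta,\|a\|p_+\},\qquad J=\int j,\qquad\tilde\jmath(p)=J\sqrt{2\pi}\,p_-\le\|a\|p_-.$$

Let $\gamma_j=j\gamma/J$ and $m(y)=\int q(p,y)\gamma_j(dp)$. Let $\bar m$ be the image of $m$ under the Ornstein–Uhlenbeck kernel in (6.3). The new density is $q^+=(1-j)q+\tilde\jmath\,\bar m$.

The log-sum inequality gives

$$q^+\log q^+\le(1-j)q\log q+\tilde\jmath\,\bar m\log\bar m+q^+\log(1-j+\tilde\jmath).$$

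We have $\int\tilde\jmath=J$ and $\int\bar m\log\bar m\le\int m\log m$. Since $j\tilde\jmath=0$, the last term integrates to at most

$$\int q(\tilde\jmath-j)+\int qj^2+\int\tilde\jmath^{\,2}\bar m\le\int q(\tilde\jmath-j)+C\theta^2.$$

Put $b=\|a\|/\theta\le1/c_0$ and $\psi(p)=(bp-1)_+$. Then $\tilde\jmath-j\le-\|a\|p+j\psi$. For fixed $y$, (1.1) gives

$$\int q\psi\,d\gamma_j-\int q\log q\,d\gamma_j+m\log m\le m\log\int e^\psi d\gamma_j.$$

Since $J\int m=\int qj\le\theta$, we conclude that

$$\mathrm H(V^+|\gamma)\le\mathrm H(V|\gamma)-\mathbb E\langle a,V\rangle+C\theta^2+\theta\int(e^\psi-1)\,d\gamma_j.$$

Restricting the integral defining $J$ to $[0,1]$ shows that $J\ge\|a\|/7$. Substituting $p=1/b+t$, we bound the last integral by

$$\frac7b\,e^{-1/(2b^2)}\int_0^\infty bt\,e^{t-t^2/2}\,dt\le Ce^{-c_0^2/2}.\qquad∎$$

### 6.2 Proof of Proposition 9

Let $u(x,s)=F(x)-Gs$, $U=Gs+\lambda u_+$ and $\Pi\propto e^{-U}$. Under $\Pi$, $x$ has law $\pi$, and $u$ is independent of $x$ with density $(1-1/\lambda)e^{u-\lambda u_+}$. Active steps have $u>\delta$, and inactive steps have $u\le2\delta$. Define

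$$H_k=\mathrm H((Z_k,V_k)|\Pi\otimes\gamma),\qquad I_k=\mathrm H(Z_k|\Pi),\qquad J_k=\mathrm H(X_k|\pi).$$

Then $J_k\le I_k\le H_k$ and $H_0\le J_0+C/\lambda$.

**Part 1: the entropy almost decreases.** Let $a=\eta\lambda\mathsf n$ at active steps and $a=0$ otherwise. By (6.2),

$$U(Z_k)-U(Z_{k-1})\le\langle\eta Ge+a,V_{k-1}\rangle+2\lambda\delta.$$

The position update preserves volume, so it changes the KL-divergence by the expectation of the left side. The passage to $V_k'$ changes it by $-\eta G\,\mathbb E\langle e,V_{k-1}\rangle+\delta/2$.

We have $\langle a,V_k'\rangle\ge\langle a,V_{k-1}\rangle$, and $a$ is independent of $V_k'$ given $Z_k$. We apply Lemma 10 conditionally on $(Z_k,a)$, and remove the conditioning on $a$ by convexity. This gives

$$H_k\le H_{k-1}+C\theta^2+C\theta e^{-c_0^2/2}.$$

Since $N\theta=\Gamma T$, (6.1) yields $H_k\le J_0+C/\lambda$, and hence $\mathbb E\|V_k\|^2\le C\Delta$. The quantities $P_k=G\,\mathbb Es_k$ and $W_k=\lambda\,\mathbb Eu_+(Z_k)$ therefore change by at most $C\theta\sqrt\Delta\le C/\lambda$ per step.

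Fix $H=J_0+C/\lambda$ with $C$ large. Then $H$ bounds the KL-divergence from $\Pi\otimes\gamma$ of each of $(Z_k,V_{k-1})$, $(Z_k,V_k')$ and $(Z_k,V_k)$.

**Part 2: a second difference inequality.** Let $\Pi^\circ$ be the law of $(X,(F(X)+E)/G)$ with $X\sim\varpi$. It is supported on $\{u\le0\}$, and $\mathrm H(\Pi^\circ|\Pi)\le C/\lambda$. Denote its entropy by $h^\circ$ and its mean of $Gs$ by $P^\circ$. Expanding the two KL-divergences from $\Pi$ gives

$$h(Z_k)-h^\circ\le P_k-P^\circ+W_k-I_k+C/\lambda. \tag{6.4}$$

Also $\mathbb E_\Pi e^{\lambda u_+/2}\le1+4/\lambda$. Applying (1.1) conditionally on $X_k$, we get

$$W_k\le2(I_k-J_k)+C/\lambda. \tag{6.5}$$

Let $w_k=\frac12\mathcal W_2^2(Z_k,\Pi^\circ)$. Let $Y_k\sim\Pi^\circ$ be optimally coupled with $Z_k$, and independent of everything else given $Z_k$. Apply Lemma 12 at $Z_k$ with the velocities $V_k$ and $-V_{k-1}$, and add the results. For $D_k=w_{k+1}-2w_k+w_{k-1}$, we obtain

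$$D_k\le\eta\,\mathbb E\langle Z_k-Y_k,V_k-V_{k-1}\rangle+\eta^2\Big[2(H-I_k)+\frac{h(Z_{k+1})+h(Z_{k-1})}2-h^\circ\Big].$$

The first term on the right has three contributions.

- *Gravity* contributes $-\eta^2(P_k-P^\circ)$.
- *The normal impulse* contributes a nonpositive amount. It points along $-\mathsf n$, and at an active step $\langle\mathsf n,Z_k-Y_k\rangle\ge u(Z_k)-u(Y_k)-\delta\ge0$.
- *The tangential change* at a bounce has mean $-(1-\sqrt{1-\tau^2})P_\perp V_k'$. The bounce probability is at most $\theta$ and depends only on $(Z_k,\mathsf n,p)$. By the chain rule for KL-divergence,

$$\mathbb E\big\|\mathbb E[P_\perp V_k'\mid Z_k,\mathsf n,p]\big\|^2\le2H. \tag{6.6}$$

  Its contribution is thus at most $2\eta\theta\tau^2\sqrt{w_kH}\le0.01\,\eta^2(H+w_k/T^2)$.

Now use (6.4) at $k\pm1$, the bounds on the increments of $P_k$ and $W_k$, and (6.5). After enlarging the constant in $H$,

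$$\frac{D_k}{\eta^2}\le2.01H-3\bar J_k+\frac{0.01\,w_k}{T^2},\qquad\bar J_k=\frac{J_{k-1}+4J_k+J_{k+1}}6. \tag{6.7}$$

**Part 3: summation.** Since $V_0\sim\gamma$ is independent of $Z_0$, and $W_0=0$, Lemma 12 and (6.4) give

$$w_1-w_0\le\tfrac12\eta^2\big(P_0-P^\circ+C/\lambda\big)\le\tfrac12\eta^2\big(G\sqrt{2w_0}+C/\lambda\big).$$

Hence $N(w_1-w_0)_+\le w_0+CT^2/\lambda$. For every $l\le N$,

$$0\le w_l\le2w_0+\frac{CT^2}\lambda+\sum_{k=1}^{l-1}(l-k)D_k. \tag{6.8}$$

We first discard $\bar J_k$ in (6.7) and maximize (6.8) over $l$. This gives $\max_lw_l\le3w_0+2T^2H+CT^2/\lambda$.

We then take $l=N$ in (6.8) and use $\eta^2\sum_k(N-k)\ge T^2/4$. By convexity of KL-divergence,

$$3\,\mathrm H(\rho^+|\pi)\le2.03H+8.03\,w_0/T^2+C/\lambda.$$

Coupling the two lifts with the same $E$ gives $w_0\le\frac32\mathcal W_2^2(\rho,\varpi)+\delta^2/G^2$. Since $\delta^2/G^2\le T^2/\lambda$, the first claim follows.

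**Part 4: impulses.** Consider the vertical velocity $\langle e,V_k\rangle$. Its mean starts at $0$ and ends at most at $\sqrt{2H}$. Gravity lowers it by $GT$ in total. By (6.6), the tangential changes shift its mean by at most $N\theta\tau^2\sqrt{2H}\le\sqrt H$. Each normal impulse raises it by $(p+\mathsf R)G/\|\mathsf n\|\ge(p+\mathsf R)/\sqrt2$. The second claim follows. ∎

## 7 Proof of the Upper Bound

Below, "polynomial" means at most $(d/\epsilon)^{O(1)}$, with an absolute exponent, once $d$ is large.

### 7.1 Localization and convergence

Set

$$R=\big(C_3d\log(d/\epsilon)\big)^{1/\alpha},\qquad G_0=M(1+(3R)^{\alpha-1}),\qquad G=5G_0,$$

and let $\psi(x)=f(0)+5G_0\|x\|-7G_0R$. Then $\psi<\tilde f$ on $\mathbb B_R$, and $\psi>\tilde f$ for $2R\le\|x\|\le3R$.

Define $F=\max\{\tilde f,\psi\}$ on $\mathbb B_{2R}$, and $F=\psi$ outside. This function is convex, $G$-Lipschitz, and equal to $\tilde f$ on $\mathbb B_R$. Define $\hat F$ in the same way from $f$. It satisfies $|\hat F-F|\le\xi$ and costs one query.

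Let $\varrho=\delta/(4G\sqrt d)$. If $x\in\mathbb B_{2R}$ and $f(x)>\psi(x)$, take

$$g=\nabla\tilde f(\bar x),\qquad\bar x\text{ uniform on }x+[-\varrho,\varrho]^d. \tag{7.1}$$

Otherwise take $g=\nabla\psi(x)$.

The tangent plane of $\tilde f$ at $\bar x$ lies below $F$ on $\mathbb B_{2R}$. It also does so outside, because its slope is at most $G_0$. At $x$ it is within $2G_0\varrho\sqrt d+2\xi$ of $F$. In the other case, $\psi\le F$ everywhere and $F(x)\le\psi(x)+\xi$. So (6.2) holds when $\xi\le\delta/4$.

Let $\varpi$ be $\pi$ conditioned on $\mathbb B_R$, and let $\rho_0$ be uniform on $\mathbb B_1$. Integrating Assumption 1 along rays gives $\tilde f(x)-\tilde f(0)\ge c\|x\|^\alpha-C$. Hence

$$\mathrm H(\rho_0|\varpi)\le\Delta_0:=d\log R+C.$$

By convexity, both $F$ and $\tilde f$ exceed $\tilde f(0)+cR^{\alpha-1}\|x\|$ outside $\mathbb B_R$. Their Gibbs measures therefore give that region mass at most $q_0:=CdR^de^{-cR^\alpha}$. Take $\lambda=C/\epsilon^2$, and then $C_3$ so large that $2q_0e^{\Delta_0}\le1/\lambda$.

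The law $\varpi$ is $\kappa$-strongly log-concave with $\kappa=\mu(1+R^2/4)^{\alpha/2-1}$. Take $T^2=200/\kappa$, $\Delta=\Delta_0+d+1$ and $c_0=C\sqrt{\log(d/\epsilon)}$. Choose a polynomial $N$ for which (6.1) holds. Then

$$GT+\sqrt\Delta=\widetilde O(\sqrt d),\qquad\Gamma T=\widetilde O(\epsilon^{-2}\sqrt d),\qquad\tau^{-1}=\widetilde O(\epsilon^{-1}d^{1/4}). \tag{7.2}$$

Start from $\rho_0$ and iterate rounds. After each round, replace an output outside $\mathbb B_R$ by a fresh sample from $\rho_0$.

To bound the effect of this replacement, let $t=\rho^+(\mathbb B_R^c)$ and let $\rho_{\rm in}$ be $\rho^+$ conditioned on $\mathbb B_R$. The new law has KL-divergence at most $(1-t)\mathrm H(\rho_{\rm in}|\varpi)+t\Delta_0$ from $\varpi$. By (1.1), $t\Delta_0$ is at most $q_0e^{\Delta_0}$ plus the binary KL-divergence between $t$ and $\pi(\mathbb B_R^c)$. The chain rule then bounds the total by $\mathrm H(\rho^+|\pi)+1/\lambda$.

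Proposition 9 and the transport inequality for $\varpi$ now give

$$\mathrm H(\rho_{j+1}|\varpi)\le\tfrac34\mathrm H(\rho_j|\varpi)+C/\lambda.$$

This also preserves the hypothesis $\mathrm H(\rho_j|\pi)\le\Delta$. By Pinsker's inequality, after $O(\log(d/\epsilon))$ rounds the ideal chain is within $\epsilon/2$ of $\nu_*$ in total variation.

### 7.2 Local information from the oracle

Mark each step independently with probability $\theta$. Unmarked steps do not bounce and need no queries. At a marked step, one query tests activity. An active marked step must then bounce with probability $\min\{1,\langle\mathsf n,V'\rangle_+/(2c_0G)\}$.

If $g=\nabla\psi(x)$, everything is explicit. It remains to handle (7.1).

The total number of steps is polynomial. By Markov's inequality, so are all velocities of the ideal chain, outside an event of probability $\epsilon/10$. Let $\omega=(\epsilon/d)^{C_4}$ with $C_4$ a large absolute constant, and let $\ell=\log(1/\omega)$. Errors per step that are polynomial multiples of $\omega$ then sum to at most $\epsilon/10$. Put

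$$\varrho_1=\frac{\varrho\,\omega^3}{8d^3G},$$

and choose $p_0$ so that $\xi\le\varrho_1\omega^2/d$.

**Local linearity.** Let $\mathcal R(z)=\tilde f(\bar x+z)-\tilde f(\bar x)-\langle g,z\rangle$, which is convex and nonnegative. Integrating each $\partial_{ii}\tilde f$ along its own coordinate gives

$$\mathbb E\operatorname{Tr}\nabla^2\tilde f(\bar x+z)\le dG/\varrho\qquad\text{for }\|z\|\le1.$$

Thus $\mathbb E\mathcal R(z)\le dG\|z\|^2/\varrho$. The ball $\mathbb B_{2\varrho_1}$ lies in the convex hull of the points $\pm2\varrho_1\sqrt d\,e_i$. Summing over these points,

$$\mathbb E\sup_{\mathbb B_{2\varrho_1}}\mathcal R\le8d^3G\varrho_1^2/\varrho=\varrho_1\omega^3.$$

With probability at least $1-\omega$, the supremum is at most $\varrho_1\omega^2$. Convexity then gives $\|\nabla\mathcal R\|\le\omega^2$ on $\mathbb B_{\varrho_1}$. On this event we have two tools.

- **(a)** For every unit vector $z$, the quotient $(f(\bar x+\varrho_1z)-f(\bar x))/\varrho_1$ is within $3\omega^2$ of $\langle g,z\rangle$.
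- **(b)** For $z$ uniform on $[-\varrho_1/\sqrt d,\varrho_1/\sqrt d]^d$, the sample $\nabla f(\bar x+z)$ is within $B+\omega^2$ of $g$. Its mean is within $2\omega^2$ of $g$, because coordinatewise integration bounds the mean of $\nabla(f-\tilde f)$ by $d\xi/\varrho_1$.

**Exact linear queries.** Let $g'=g+\omega\zeta$, with $\zeta$ an independent standard Gaussian, and let $\mathsf n'=(g',-G)$. By Gram–Schmidt, adaptive linear queries to $g'$ reduce to queries along orthonormal directions $z_j$. Their answers are $\langle g,z_j\rangle$ plus independent $\mathcal N(0,\omega^2)$ noise. So (a) simulates *exact* linear queries to $g'$, with error $O(\omega)$ in total variation per query.

We may bounce with $\mathsf n'$ in place of $\mathsf n$. The bounce probability changes by at most $\|\mathsf n-\mathsf n'\|\|V'\|/G$. To compare the laws (6.3), note that their density $\mathsf b$ is Lipschitz, with

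$$\int\|v\|\,\|\nabla\mathsf b(v)\|\,dv\le C(\|V'\|+\sqrt d)\sqrt d/\tau.$$

Turning the normal by an angle $\phi$ rotates this density and shifts its Gaussian part by at most $\phi\|V'\|$. The law therefore changes by at most $C\phi(\|V'\|+\sqrt d)\sqrt d/\tau$. In expectation, both errors are polynomial multiples of $\omega$.

### 7.3 Bouncing off an unknown normal

One linear query gives $q=\langle\mathsf n',V'\rangle$, which determines the bounce probability. If a bounce occurs, two more give

$$q'=\sqrt{\langle\mathsf n',\zeta_1\rangle^2+\langle\mathsf n',\zeta_2\rangle^2}$$

for fresh standard Gaussians $\zeta_1,\zeta_2$. This has the law of $\mathsf R\|\mathsf n'\|$. Set

$$t=\frac{q+q'}{\tau G^2}+\frac\ell G.$$

Suppose we have a sample $Y\sim\mathcal N(t\mathsf n',I)$. Draw $\zeta_3\sim\gamma$, and query $\langle\mathsf n',Y\rangle$ and $\langle\mathsf n',\zeta_3\rangle$. Since $\|\mathsf n'\|\ge G$, we have $\langle\mathsf n',Y\rangle\ge(q+q')/\tau$ with probability at least $1-\omega$. In that case there is an angle $\phi$, determined by the queried numbers, for which

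$$V^+=\sqrt{1-\tau^2}\,V'+\tau(Y\cos\phi+\zeta_3\sin\phi)$$

satisfies $\langle\mathsf n',V^+\rangle=-q'$.

The angle depends only on components along $\mathsf n'$. So the component of $Y\cos\phi+\zeta_3\sin\phi$ orthogonal to $\mathsf n'$ is an independent standard Gaussian. Hence $V^+$ has the law (6.3).

It remains to produce $Y$. Let $\hat g$ be the average of $n_0=\lceil1+tB\rceil$ samples from (b). A variance bound and the bounded differences inequality give, with probability $1-O(\omega)$,

$$\|g'-\hat g\|\le C\big(B\sqrt{\ell/n_0}+\omega\sqrt{d\ell}\big).$$

Since $t$ is polynomial, this implies $\|t(g'-\hat g)\|^2\le C(1+tB)\ell$. We sample $\mathcal N(t(g'-\hat g),I)$ by Lemma 13 and add $t\hat g$. The last coordinate of $Y$ has a known law. A bounce therefore costs $O((1+tB)\ell^2)$ queries in expectation.

### 7.4 Proof of Theorem 2

By the preceding estimates, the implemented and ideal chains can be coupled to agree, with polynomial velocities, with probability at least $1-\epsilon/4$. While they agree, each bounce has

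$$t\le\frac CG\Big(\frac{p+\mathsf R}\tau+\ell\Big).$$

A round has $\Gamma T$ marked steps in expectation, and $B=O(G)$. By Proposition 9 and (7.2), its expected cost up to the first failure of the coupling is

$$\widetilde O\Big(\Gamma T+\frac BG\cdot\frac{GT+\sqrt\Delta}\tau\Big)=\widetilde O\Big(\epsilon^{-2}d^{1/2}+\epsilon^{-1}\frac BG\,d^{3/4}\Big). \tag{7.3}$$

Here $G\ge cd^{1-1/\alpha}$, and there are $O(\log(d/\epsilon))$ rounds. Stop the algorithm if it exceeds $4/\epsilon$ times the resulting bound on the total cost. This adds at most $\epsilon/4$ to the error and proves the theorem. ∎

## 8 Proofs of the Implications

**Proof of Corollary 4.** For the lower bound, use the instances of Section 5 with $B=L/128$.

The term $N_k$ vanishes on $\mathbb B_{R/8}$, so $\|\nabla N_k(x)\|\le\|x\|^{\alpha-1}/16$. We have $\langle\nabla f_0,x\rangle\ge(\|x\|^\alpha-1)/8$, and $\tilde f_{a,k}-f_0$ is convex and minimized at $0$. Shrink $\epsilon_0$ so that $\epsilon_0\sup_x(1+\|x\|)\|\nabla P(x)\|\le1/2$ with probability $1-o(1)$. The instances then lie in $\mathcal E(\xi)$.

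For the upper bounds, convexity gives

$$\|\nabla\tilde f(x)\|\le\sup_{\|z\|=1}f(x+z)-f(x)+2\xi.$$

So Assumption 2 holds with an absolute constant. Section 7 uses the bound on $\nabla(f-\tilde f)$ only on $\mathbb B_{3R}$, where it holds with $B=O(G)$. Now (7.3) gives $\widetilde O(d^{3/4})$. When $\xi=0$, it applies with $B=0$. ∎

**Proof of Proposition 5.** Consider $f_\pm(x)=f_*(\|x\|)+10\,|x_1/\sigma\mp3|$. By the annulus argument of Section 5.2, their targets give $\{\pm x_1>0\}$ probability at least $0.99$.

Smooth them as in that section. Build $N_k$ on all cubes from $v=B\zeta e_1/(4\sqrt{\log d})$, where the scalar Gaussian $\zeta$ is conditioned on $|\zeta|\le3\sqrt{\log d}$. By Lemma 8, a gradient-only sampler with $n\le d$ queries yields a test that identifies the sign with probability at least $0.8$ from $n$ noisy gradients.

Dropping the conditioning on $\zeta$ changes this probability by $o(1)$. The two gradients differ only along $e_1$, and by at most $20/\sigma$. The two transcripts therefore have KL-divergence at most $Cn\log d/(B\sigma)^2$. Pinsker's inequality gives $n\ge cB^2\sigma^2/\log d$. ∎

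## 9 Conclusion

For small perturbations of convex potentials with tails $\|x\|^\alpha$, the query complexity of sampling is $\widetilde\Theta(d^{1/2}+Bd^{1/\alpha-1/4})$. Functional inequalities depend continuously on the amplitude of a perturbation, but the cost of sampling does not.

Two cases are not settled here. For constant amplitude, our lower bound applies but our algorithm does not. Also, the hard instances have no uniform Hölder constant, so we do not know whether bounded perturbations obstruct acceleration for uniformly smooth potentials.

## Appendix A: Useful Lemmas

**Lemma 11.** *Let $(X,Y)\in\mathbb R^n\times\mathbb R^n$ have finite second moments and finite joint entropy. For $\varepsilon>0$,*

$$\tfrac12\mathcal W_2^2(X,Y)\le\tfrac12\mathbb E\|X-Y\|^2-\varepsilon\Big[h(X,Y)-\frac{h(X)+h(Y)}2-\frac n2\log(2\pi\varepsilon)\Big].$$

**Proof.** Let $p$ and $q$ be the densities of $X$ and $Y$. For a bounded Lipschitz function $a_0$, let

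$$a_t(x)=\inf_y\big\{a_0(y)+\|x-y\|^2/(2t)\big\}.$$

This function is bounded and Lipschitz, and satisfies $\partial_ta_t=-\|\nabla a_t\|^2/2$ almost everywhere. Let $v_t$ be the convolution of $e^{-a_0/\varepsilon}\sqrt q$ with $\mathcal N(0,\varepsilon tI)$. Integration by parts gives

$$\frac d{dt}\int v_t^2e^{2a_t/\varepsilon}=-\varepsilon\int\|\nabla v_t+v_t\nabla a_t/\varepsilon\|^2e^{2a_t/\varepsilon}\le0.$$

The integral equals $1$ at $t=0$. So by Cauchy–Schwarz, the function

$$k(x,y)=\frac{\sqrt{p(x)q(y)}}{(2\pi\varepsilon)^{n/2}}\exp\frac{a_1(x)-a_0(y)-\|x-y\|^2/2}\varepsilon$$

has integral at most $1$. Therefore $h(X,Y)+\mathbb E\log k(X,Y)\le0$. By Kantorovich duality, the supremum of $\mathbb Ea_1(X)-\mathbb Ea_0(Y)$ over $a_0$ is $\frac12\mathcal W_2^2(X,Y)$. Rearranging proves the claim. ∎

**Lemma 12.** *Let $(Z,V)$ and $Y$ have finite second moments and finite entropies. Suppose that $Y$ is optimally coupled with $Z$, and independent of $V$ given $Z$. Write $w(\cdot)=\frac12\mathcal W_2^2(\cdot,Y)$, and let $\mathcal K$ be the expected KL-divergence from $\gamma$ of the conditional law of $V$ given $Z$. Then for $\eta>0$,*

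$$w(Z+\eta V)\le w(Z)+\eta\,\mathbb E\langle Z-Y,V\rangle+\eta^2\Big[\mathcal K+\frac{h(Z+\eta V)-h(Y)}2\Big].$$

**Proof.** Apply Lemma 11 to $(Z+\eta V,Y)$ with $\varepsilon=\eta^2$, and expand the square. Conditioning reduces entropy, so

$$h(Z+\eta V,Y)\ge h(Y)+h(V|Z)+n\log\eta.$$

It remains to substitute $\mathcal K=\frac12\mathbb E\|V\|^2+\frac n2\log(2\pi)-h(V|Z)$. ∎

**Lemma 13.** *Let $\vartheta$ be an unknown vector with $\|\vartheta\|\le A$, and let $\omega\in(0,1/2)$. One can sample within total variation $\omega$ of $\mathcal N(\vartheta,I)$ using $O\big(1+A^2\log\frac{2+A}\omega\big)$ linear queries $z\mapsto\langle\vartheta,z\rangle$ in expectation.*

**Proof.** First suppose that $\|\vartheta\|\le1/l$ with $l\ge2$. Draw $z\sim\gamma$, accept it with probability $\min\{1,e^{\langle\vartheta,z\rangle-1}\}$, and repeat until acceptance. Each trial succeeds with probability at least $1/(2e)$.

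The accepted law is proportional to $\min\{e,e^{\langle\vartheta,z\rangle}\}\gamma(dz)$. Its distance from $\mathcal N(\vartheta,I)$ is at most the $\mathcal N(\vartheta,I)$-probability of $\{\langle\vartheta,z\rangle>1\}$, which is at most $e^{-l^2/8}$.

In general, take $l^2=C\log\frac{2+A}\omega$ and $J=\lceil1+A^2l^2\rceil$. Draw $J$ such samples for $\vartheta/\sqrt J$, add them, and divide by $\sqrt J$. The error is at most $Je^{-l^2/8}\le\omega$. ∎
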